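\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\rset{\mathbb{R}}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Z{\mathcal{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Variable selection and sparse multiples of the whitening filter]{Limits of variable selection in multivariate linear models with heavy-tailed innovations: sparse multiples of the whitening filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perrot-Dock\`es, L\'evy-Leduc, Sansonnet and Chiquet select variables in a multivariate linear model by whitening $q$ dependent Gaussian responses and running a Lasso. We determine how much the dependence can be worth when the innovations are only assumed to have a bounded moment of order $\alpha>2$. The number of predictors is fixed, the $n$ rows are uncorrelated and fall into independent batches, and the errors are stationary across responses, with an analytic and invertible whitening filter $f$. The answer is governed by an integer $D$, the least number of nonzero coefficients in the product of $f$ with a nonzero polynomial. With one batch and $s=q^{c_1}$ nonzero coefficients, whose ratios are bounded by a large constant, the minimax signal threshold for sign recovery is $n^{-1/2}\max(s,q^{1/D})^{1/\alpha}$, up to a factor $q^{o(1)}$. We find the exponent for every fixed number of batches. For autoregressive errors we also find the exact order of the minimax error probability, attain the exponent with an estimated filter, and show that the whitened Lasso cannot go below $n^{-1/2}q^{1/\alpha}$. The bound on the ratios can be removed, with the same exponent, for every AR(1) filter and almost every AR($m$) filter, but not for every AR(2) filter.
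\end{abstract}

\maketitle

\section{Introduction}

Many experiments record a long ordered list of responses, such as a mass spectrum, on a small number of samples. Neighbouring responses are correlated, and one wants to know which responses depend on which covariates. The standard model is
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $Y$ and $E$ are $n\times q$, the design $X$ is $n\times p$, and the $p\times q$ matrix $B$ has at most $s$ nonzero entries, each of modulus at least $a$. The aim is to recover $\sign(B)$.

\citet{RLZ} and \citet{LL} brought the covariance $\Sigma$ of the responses into the selection criterion. \citet{PLSC} keep $p$ fixed, let $q$ grow polynomially with $n$, whiten the data with an estimate of $\Sigma$, and apply the Lasso. Their conditions for sign consistency include Gaussian errors, a spectrum of $\Sigma$ bounded above and below, an irrepresentable condition, and
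\begin{equation}\label{eq:theirs}
s=O(q^{c_1}),\qquad a\gtrsim q^{-c_2},\qquad n\gg q^{2c_1+2c_2}.
\end{equation}
Their main example has AR(1) errors, and their experiments also cover AR($m$) errors.

How far can the use of the dependence be pushed? For Gaussian errors with such a spectrum, it lowers the necessary signal by at most a constant factor, since the errors can be obtained by adding independent noise to white noise. We show that the picture changes when Gaussianity is replaced by a moment bound. The gain can then be a power of $q$, and we compute that power.

Write $E_t$ for the $t$th column of $E$. We assume that
\begin{equation}\label{eq:filter}
(f*E)_t:=\sum_{l\geq0}f_lE_{t-l}=Z_t,\qquad t\in\mathbb Z,
\end{equation}
where the innovations $Z_t\in\rset^n$ are i.i.d.\ with a bounded moment of order $\alpha>2$. Sequences are identified with power series, so that the AR(1) model has whitening filter $f(z)=1-\phi_1z$. The relevant feature of $f$ is
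\begin{equation}\label{eq:D}
D=\min\{\text{number of nonzero coefficients of }f\xi:\ \xi\text{ a nonzero real polynomial}\}.
\end{equation}
It is finite exactly when $f$ is rational, that is, for ARMA errors. If $f=\Phi/\Theta$ in lowest terms, the polynomials of the form $f\xi$ are the multiples of $\Phi$. Hence $D=1$ for independent responses and for moving averages, and $2\leq D\leq m+1$ if the autoregressive part has order $m\geq1$.

The reason why $D$ appears is the following. A single large AR(1) innovation leaves a trail which decays geometrically, and which therefore takes values that are neither close to $0$ nor larger than $a$. No admissible signal does this. A second large innovation is needed to cut the trail off. In general, $D$ of them are needed to counterfeit a signal.

In the simplest case of our results, the rows are only assumed to be uncorrelated, and the ratios of the nonzero entries of $B$ are bounded by a large constant. With $s=q^{c_1}$ and $a=q^{-c_2}$, the critical sample size is then
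\begin{equation}\label{eq:ours}
n=q^{\,2c_2+\frac2\alpha\max(c_1,1/D)+o(1)}.
\end{equation}
Below this exponent the worst-case error probability of every procedure tends to one. Above it an explicit procedure is sign consistent. For autoregressive errors, the whitened Lasso needs at least the exponent $2c_2+2/\alpha$, which is the one for independent responses. When the rows fall into several independent batches, the design has a minimum distance $d$ of its own. The whitened Kronecker design of \citet{PLSC} then acts as a product code of distance $dD$, and the critical exponent is a staircase function of $c_1$.

Let us place this among earlier results. For Gaussian noise, gains from correlation are known in detection \citep{HJ}, and optimal Hamming errors for selection were obtained by \citet{JJ} and \citet{JZZ}. \citet[Section 3.1]{BNST} show that independence is least favourable for Gaussian selection and raise the question of gains under dependence. \citet{GS} find the limits of thresholding procedures under dependence for various tails. Under moment conditions, \citet{ZY} allow a polynomial number of variables for the Lasso, and \citet{NT} give a median-of-means selector. We know of no earlier minimax selection result for a given dependence structure under a moment condition, and of none involving \eqref{eq:D}.

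Several ingredients are classical. The distinction between additive and innovation outliers is due to \citet{Fox}, the link between tail exponents and breakdown in regression to \citet{HJKP}, and product codes to \citet{Elias}. Our selector screens and then cleans, as in \citet{WR} and \citet{JZZ}. Sparse multiples of polynomials have been studied in computer algebra, see \citet{GRT}.

Section~\ref{sec:theo} states the results, first for a known filter, then for an unknown one, and finally those specific to AR($m$) errors. Section~\ref{sec:num} evaluates the thresholds in examples. The proofs are in Section~\ref{sec:proofs} and the auxiliary lemmas in Section~\ref{sec:lemmas}.

\section{Theoretical results}\label{sec:theo}

\subsection{Case where the filter is known}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and supremum norms, and $\|f\|_1=\sum_l|f_l|$. The rows are divided into $g$ known batches, $X_h$ is the part of $X$ in batch $h$, and $\nu=\sqrt{n/g}$. The quantities $p$, $f$, $\alpha>2$, $M\geq1$ and $\kappa>\|\mathcal N(0,1)\|_{L^\alpha}$ are fixed. The following assumptions are in force throughout.

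\begin{enumerate}
\item[(A1)] The series $f$ has real coefficients and $f_0=1$. It is analytic and has no zero in a neighbourhood of the closed unit disc. We put $\psi=1/f$ and $E=\psi*Z$.
\item[(A2)] The $Z_t$ are i.i.d.\ with a law in the class $\Z$ of centred laws on $\rset^n$ with identity covariance and independent batches, such that $\|u'Z_t\|_{L^\alpha}\leq\kappa$ for all unit vectors $u$.
\item[(A3)] There is an integer $d\geq g/M$ such that, for every $b\in\rset^p$,
\[
|X_hb|\leq M\nu|b|_\infty\ \text{ for all }h,\qquad |X_hb|\geq \nu|b|_\infty/M\ \text{ for at least $d$ values of }h.
\]
Moreover, some $b^*$ whose nonzero entries have modulus in $[1,M]$ satisfies $X_hb^*\neq0$ for exactly $d$ values of $h$.
\end{enumerate}

Under every law in $\Z$, the rows of $E$ are uncorrelated and have the same Toeplitz covariance $\Sigma$. The Gaussian model belongs to the class. For $g=1$, (A3) holds with $d=1$ when the eigenvalues of $X'X/n$ are bounded above and below. The case $g=n$ is that of independent rows. In a one-way ANOVA, $d$ is then the size of the smallest group, which has to be at least $n/M$.

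For $1\leq K\leq\infty$, let $\mathcal B$ be the set of matrices with at most $s$ nonzero entries, all of modulus between $a$ and $Ka$. The minimax risk is
\[
R=\inf_{\widehat B}\ \sup_{B\in\mathcal B}\ \sup_{\Z}\ \PP\big(\sign(\widehat B)\neq\sign(B)\big).
\]
Put $\tau=a\nu$, $\eps=\tau^{-\alpha}$ and
\begin{equation}\label{eq:F}
F=\min_{0\leq k<d/2}\ \max\big\{s\,\eps^{k+1},\ q\,\eps^{dD-k}\big\},
\end{equation}
where $k$ is an integer and the second term is read as $0$ if $D=\infty$.

\begin{theo}\label{th:main}
There are constants $s_0$, $K_0$ and $C$, depending only on $p,f,\alpha,M,\kappa$, such that the following holds for $s_0\leq s\leq q$, $\tau\geq1$ and $K_0\leq K\leq\infty$.
\begin{enumerate}
\item[(i)] $R\geq1-\exp\{-C^{-g}\min(s,F)\}$.
\item[(ii)] If $f$ is a polynomial and $K<\infty$, then $R\leq C_K^{\,g}F$, where $C_K$ also depends on $K$.
\end{enumerate}
In particular, $R\asymp\min(1,F)$ for autoregressive errors, bounded $g$ and fixed finite $K$.
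\end{theo}

\begin{remark}
The lower bound also applies to procedures that know the law of the innovations. The least favourable law depends on $n$ and $a$, and we make no claim about a particular smooth law such as Student's. The constants are not uniform in $f$.
\end{remark}

For the asymptotic statements, let $q\to\infty$ with $s\leq q$ and $\log s/\log q\to c_1\in(0,1]$. We consider two regimes. In each of them $r\in(0,\infty)$ measures the strength of the signal.
\begin{enumerate}
\item[(R1)] $g$ and $d$ are fixed, $n$ is arbitrary, and $\log\tau/\log q\to r$. We put
\[
r^*=\frac1\alpha\min_{0\leq k<d/2}\max\Big\{\frac{c_1}{k+1},\frac1{dD-k}\Big\}.
\]
\item[(R2)] $f$ is a polynomial, $d\to\infty$, $\tau\to\infty$, and $d\log\tau/\log q\to r$. We put
\[
r^*=\frac1\alpha\max\Big\{2c_1,\frac{1+c_1}{D}\Big\}.
\]
\end{enumerate}

\begin{theo}\label{th:threshold}
Assume {\rm(R1)} or {\rm(R2)} and fix $K\in[K_0,\infty)$. Then $R\to1$ if $r<r^*$, and $R\to0$ if $r>r^*$.
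\end{theo}

\begin{remark}
Formula \eqref{eq:ours} is the case $g=d=1$. If the errors are not ARMA, then $r^*=c_1/(\alpha\lceil d/2\rceil)$ in (R1). The proof shows that this exponent is needed even when the support of $B$ is known. Locating the support among the $q$ responses then has no cost in the exponent.
\end{remark}

The upper bounds are attained by the following selector. For $v\in\rset^n$, let $[v]_h$ be the norm of the orthogonal projection of the $h$th batch of $v$ on the column space of $X_h$. Thus $[Xb]_h=|X_hb|$. The selector depends on integers $0\leq k<d/2$ and $L\geq1$, on numbers $\delta,\eta\in(0,1]$, and on a polynomial $\widehat f$ of degree at most $L$, which may be random. Put $\theta=\delta/(8M)$.

\begin{itemize}
\item \emph{Screening.} For each $t$, choose $b$ such that $[Y_t-Xb]_h\leq\eta\tau$ for all but at most $k$ batches, or $b=0$ if there is none. Set to zero the entries of $b$ whose modulus is outside $[a/2,2Ka]$, and call the result $\widetilde B_t$.
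\item \emph{Cleaning.} Split the nonzero columns of $\widetilde B$ into clusters, cutting wherever two consecutive indices differ by more than $L$. Erase a cluster with first index $u$ if $L<u\leq q-L$ and more than $k$ pairs $(h,t)$ with $u\leq t\leq u+L$ satisfy
\begin{equation}\label{eq:test}
\big[(\widehat f*(Y-X\widetilde B))_t\big]_h>\theta\tau .
\end{equation}
All the tests use the same $\widetilde B$. What remains is $\widehat B$.
\end{itemize}

Its analysis needs a quantitative form of \eqref{eq:D}. Call a real sequence $(\xi_t)_{t\geq0}$ \emph{$H$-admissible} if $\xi_0\neq0$ and $|\xi_t|\in\{0\}\cup[1,H]$ for all $t$. We say that $\mathcal P(H,D',L,\delta)$ holds if every $H$-admissible $\xi$ satisfies $|(f*\xi)_t|\geq\delta$ for at least $D'$ indices $t\in[0,L]$. This property persists when $L$ increases or $\delta$ decreases.

\begin{prop}\label{prop:upper}
Let $H,D'\geq1$. Assume $\mathcal P(H,D',L,\delta)$ and $\eta\leq\delta/(48M^3\|f\|_1)$. Let $\Omega_0$ be the event on which
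\begin{enumerate}
\item[(a)] $|\widetilde B_t|_\infty\leq Ha/2$ whenever $B_t=0$,
\item[(b)] $H\|\widehat f-f\|_1\leq\eta$,
\item[(c)] $[(\widehat f*E)_t-Z_t]_h\leq\eta\tau$ for all $h$ and all $L<t\leq q$.
\end{enumerate}
Put $x=11L\{\sqrt p\,\kappa\|\psi\|_1/(\eta\tau)\}^\alpha$. Then, for every $B\in\mathcal B$ and every law in $\Z$,
\[
\PP\big(\sign(\widehat B)\neq\sign(B)\big)\leq\PP(\Omega_0^c)+e^g\big(s\,x^{k+1}+q\,x^{dD'-k}\big).
\]
\end{prop}

Theorems~\ref{th:main} and~\ref{th:threshold} and Proposition~\ref{prop:upper} are proved in Section~\ref{sec:proofs}.

\subsection{Case where the filter is unknown}

Suppose that $f$ is a polynomial of known degree $m\geq1$ and that $n>p$. Let $\widehat E$ be the matrix of least squares residuals, and let $\widehat f$ minimise $\sum_{t=m+1}^q|(\widehat f*\widehat E)_t|^2$ among polynomials of degree at most $m$ with constant term $1$. For $m=1$ this is the estimator of \citet{PLSC}. We tune the selector by
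\begin{equation}\label{eq:tuning}
L=\lceil\log^2\tau\rceil,\quad \delta=e^{-\sqrt{\log\tau}},\quad \eta=\delta^2,\quad k=\min\{j\geq0:e^gs\,\bar\eps^{\,j+1}\leq1\},
\end{equation}
where $\bar\eps=L^2(\eta\tau)^{-\alpha}$. The procedure uses $a,K,s,\alpha,M$ and $m$, but neither $f$ nor $D$.

\begin{theo}\label{th:unknown}
Assume {\rm(R1)} or {\rm(R2)} with $r>r^*$, and fix $K<\infty$. For AR($m$) errors and $n>p$, the selector with the estimated filter and the tuning \eqref{eq:tuning} is sign consistent, uniformly over $\mathcal B$ and $\Z$.
\end{theo}

No irrepresentable condition is required. The proof relies on the next lemma, which extends Lemma~8 of \citet{PLSC} to the present noise class.

\begin{lemma}\label{lem:estim}
For AR($m$) errors and $n>p$, we have $\|\widehat f-f\|_1=O_P(\{(n-p)q\}^{-1/2})$ as $q\to\infty$, uniformly over $B$ and $\Z$.
\end{lemma}

\subsection{The AR($m$) case}

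\subsubsection{Coefficients of arbitrary size}

When $K=\infty$, a counterfeit signal can be long, and approximate sparse multiples of $f$ compete with exact ones. For almost every filter this does not change the exponent.

\begin{theo}\label{th:unbounded}
In regime {\rm(R1)}, Theorems~\ref{th:threshold} and~\ref{th:unknown} also hold with $K=\infty$ in the following cases:
\begin{enumerate}
\item[(i)] $f$ is a polynomial with $D=2$, for instance $f(z)=1-\phi_1z$ with $0<|\phi_1|<1$;
\item[(ii)] $f$ is a polynomial of degree $m\geq2$ whose coefficients lie outside a Lebesgue null set that depends only on $m$. In this case $D=m+1$.
\end{enumerate}
\end{theo}

The exceptional set cannot be dropped.

\begin{prop}\label{prop:baire}
Fix $\rho\in(0,1)$ and let $f_\omega(z)=1-2\rho\cos(\omega)z+\rho^2z^2$. Take $K=\infty$ and fix a sequence of designs and parameters in {\rm(R1)}, with $r$ smaller than the value of $r^*$ for $D=2$. Then, for all $\omega$ in a dense $G_\delta$ subset of $(0,\pi)$, we have $D=3$ and $\limsup_{q\to\infty}R=1$.
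\end{prop}

For instance, if $d=1$ and $c_1<1/2$, one may take $\max(c_1,1/3)<\alpha r<1/2$, which is above the threshold for $D=3$.

\subsubsection{The whitened Lasso}

For a positive definite $q\times q$ matrix $W$ and $\lambda\geq0$, let $\widehat B(W,\lambda)$ minimise
\[
\operatorname{tr}\{(Y-XB)W(Y-XB)'\}+\lambda\sum_{j,t}|B_{j,t}| .
\]
Fix $M_1\geq1$. Let $\mathcal W$ be the set of such $W$ with bandwidth at most $M_1$, for which the absolute row sums of $W$ and $W^{-1}$ are at most $M_1$. It contains the identity. For AR(1) errors and large $M_1$, it contains $\Sigma^{-1}$ and, with probability tending to one, its plug-in estimate. These are the three choices compared by \citet{PLSC}.

\begin{prop}\label{prop:lasso}
Let $f$ be a polynomial and let $B$ have a single nonzero entry, equal to $a$. Suppose that $a\sqrt n\to\infty$ and $q\,g^{1-\alpha/2}(a\sqrt n)^{-\alpha}\to\infty$. Then there are laws in $\Z$ under which
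\[
\PP\big(\sign(\widehat B(W,\lambda))=\sign(B)\text{ for some }W\in\mathcal W,\ \lambda\geq0\big)\to0 .
\]
\end{prop}

These estimators therefore fail in (R1) for all $r<1/\alpha$, and everywhere in (R2). The failure occurs even when the irrepresentable condition holds, as it does for a single nonzero entry with an orthogonal design and AR(1) errors.

\section{Numerical illustrations}\label{sec:num}

The values in this section are computed from the theorems. They are not simulations.

\subsection{One batch}

Take $g=1$, $\alpha=4$ and $c_1=c_2=1/8$, one of the pairs of exponents used by \citet{PLSC}. Formula \eqref{eq:ours} gives the following critical values.
\begin{center}
\begin{tabular}{lcc}
Errors & $D$ & $\log n/\log q$\\ \hline
independent responses, or moving average & $1$ & $3/4$\\
AR(1) with $\phi_1\neq0$ & $2$ & $1/2$\\
almost every AR(5) & $6$ & $1/3$\\
almost every AR(10) & $11$ & $5/16$\\
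$f(z)=e^{z}$ & $\infty$ & $5/16$
\end{tabular}
\end{center}
In each autoregressive case, the estimators of Proposition~\ref{prop:lasso} need an exponent of at least $3/4$.

\subsection{One-way ANOVA with independent rows}

Here $g=n$ and $\tau=a$. With three replicates per group and AR(1) errors, $d=3$ and $D=2$. The critical signal is $a=q^{r^*+o(1)}$, where $\alpha r^*$ equals
\[
\tfrac16\ \text{ if }c_1\leq\tfrac16,\qquad c_1\ \text{ if }\tfrac16\leq c_1\leq\tfrac15,\qquad \tfrac15\ \text{ if }\tfrac15\leq c_1\leq\tfrac25,\qquad \tfrac{c_1}2\ \text{ if }c_1\geq\tfrac25 .
\]
If the signal and the number of replicates both grow as in (R2), with $K$ finite, the critical size of the smallest group is
\[
d\sim\frac{\max\{2\log s,\ D^{-1}\log(qs)\}}{\alpha\log a}.
\]
For $c_1\leq1/(2D-1)$, the dependence thus divides the required number of replicates by $D$. Our results do not give a sharp threshold for independent rows with bounded $a$, where $n$ has to be at least of order $\log q$ already for Gaussian errors.

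\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. By (A1), the coefficients of $f$ and $\psi$ decay exponentially, and $\|f\|_1,\|\psi\|_1\geq1$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Call $t$ \emph{active} if $B_t\neq0$, and call $(h,t)$ a \emph{shock} if $[Z_t]_h>\eta\tau$. Let $T$ be the set of indices in $[1,q]$ within distance $L$ of an active index, of $1$ or of $q$. Then $|T|\leq9sL$. Consider the following events.
\begin{itemize}
\item $\Omega_1$: for each $t\in T$, at most $k$ batches satisfy $[E_t]_h>\eta\tau$.
\item $\Omega_2$: for each active $u$, there are at most $k$ shocks with $u\leq t\leq u+L$.
\item $\Omega_3$: for each $u\in[1,q]$, there are fewer than $dD'-k$ shocks with $u\leq t\leq u+L$.
\end{itemize}
The projections have rank at most $p$. By Minkowski's inequality, $[Z_t]_h$ and $[E_t]_h$ have $L^\alpha$ norm at most $\sqrt p\,\kappa\|\psi\|_1$. Each therefore exceeds $\eta\tau$ with probability at most $x_0=x/(11L)$. Among $N$ independent events of probability at most $x_0$, at least $j$ occur with probability at most $(Nx_0)^j/j!$. We use this with $N=g$ and $N=g(L+1)$, together with $g^j/j!\leq e^g$, and get
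\[
\sum_{i=1}^3\PP(\Omega_i^c)\leq e^g\big\{9sLx_0^{k+1}+s(2Lx_0)^{k+1}+q(2Lx_0)^{dD'-k}\big\}\leq e^g\big(sx^{k+1}+qx^{dD'-k}\big).
\]
It remains to show that the signs are correct on $\Omega_0\cap\Omega_1\cap\Omega_2\cap\Omega_3$.

\emph{Screening is correct on $T$.} For $t\in T$, the vector $B_t$ is a feasible choice. The chosen $b$ thus satisfies $|X_h(b-B_t)|\leq2\eta\tau$ for all but $2k<d$ batches. By (A3), $|b-B_t|_\infty\leq2M\eta a<a/2$. Hence
\begin{equation}\label{eq:screen}
\sign(\widetilde B_t)=\sign(B_t)\quad\text{and}\quad|\widetilde B_t-B_t|_\infty\leq2M\eta a,\qquad t\in T.
\end{equation}
Every active index belongs to a cluster. Consecutive members of a cluster are within distance $L$, so \eqref{eq:screen} shows that they are either all active or all inactive.

\emph{Active clusters are kept.} Let $u\in(L,q-L]$ be the first index of such a cluster. Then $[u-L,u+L]\subset T$, and $\|\widehat f\|_1\leq2\|f\|_1$ by (b). For $u\leq t\leq u+L$, (c), (A3) and \eqref{eq:screen} bound the left side of \eqref{eq:test} by
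\[
[Z_t]_h+\eta\tau+4M^2\|f\|_1\eta\tau .
\]
Unless $(h,t)$ is a shock, this is at most $6M^2\|f\|_1\eta\tau\leq\theta\tau$. On $\Omega_2$ the cluster is kept.

\emph{Inactive clusters are erased.} The first index $u$ of such a cluster is not in $T$, by \eqref{eq:screen}. So the cluster is tested, and $B$ vanishes on $[u-L,u+L]$. Also, $\widetilde B$ vanishes on $[u-L,u-1]$. Choose $j$ with $\widetilde B_{j,u}\neq0$. Put $\xi_i=2\widetilde B_{j,u+i}/a$ for $0\leq i\leq L$, and $\xi_i=0$ for $i>L$. By (a), $\xi$ is $H$-admissible. By $\mathcal P(H,D',L,\delta)$ and (b), there are $D'$ indices $i\in[0,L]$ with $|(\widehat f*\xi)_i|\geq\delta-\eta\geq\delta/2$. For each of them $|(\widehat f*\widetilde B)_{u+i}|_\infty\geq a\delta/4$. By (A3), at least $dD'$ pairs $(h,t)$ in the test window satisfy
\[
[X(\widehat f*\widetilde B)_t]_h\geq\delta\tau/(4M)=2\theta\tau .
\]
If the cluster were kept, \eqref{eq:test} would fail for at least $dD'-k$ of these pairs. Since $Y=E$ on $[u-L,u+L]$, (c) would give $[Z_t]_h\geq2\theta\tau-\theta\tau-\eta\tau>\eta\tau$ for each of them. This is excluded on $\Omega_3$.
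\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For (ii), take $\widehat f=f$, $H=4K$ and $D'=D$. Take $L\geq\max(1,\deg f)$ and $\delta$ from Lemma~\ref{lem:compact}, and $\eta=\delta/(48M^3\|f\|_1)$. Then $\Omega_0$ always holds and $x\leq C\eps$. Since $d\leq g$, Proposition~\ref{prop:upper} with the minimising $k$ of \eqref{eq:F} gives the claim.

We now prove (i). If $D<\infty$, let $\xi^*$ attain \eqref{eq:D}, scaled so that its nonzero coefficients have modulus at least $1$, and let $w^*=f\xi^*$. Choose an integer $\ell$ with $\sum_{i\geq1}|\psi_{i\ell}|\leq1/2$, and larger than the degrees of $\xi^*$ and $w^*$ if $D<\infty$. Put $s_0=p\ell$ and $s'=\lfloor s/(p\ell)\rfloor\geq s/(2p\ell)$.

\emph{Reduction to a discrete experiment.} Let $V$ consist of $\pm4$ and, if $D<\infty$, of the nonzero coefficients of $\pm w^*$. Use the law of Lemma~\ref{lem:noise} with $y=1$. Thus $Z_t=S_t+G_t$, the $h$th batch of $S_t$ is $a\zeta_{h,t}X_hb^*$, and the $\zeta_{h,t}$ are independent. They take each value in $V$ with probability $c_0\eps$, and the value $0$ with probability at least $1/2$.

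We consider matrices with $B_t=a\beta_tb^*$, where $\beta_t=0$ for $t\leq0$. Since $Y=\psi*(X(f*B)+Z)$, the data are a function of
\begin{equation}\label{eq:discrete}
U_{h,t}=(f*\beta)_t+\zeta_{h,t},\qquad 1\leq t\leq q,\quad X_hb^*\neq0,
\end{equation}
and of the variables $(G_t)_{t\leq q}$ and $(S_t)_{t\leq0}$. The latter are independent of $(\beta,U)$ under any prior on $\beta$. It is therefore enough to bound Bayes risks in the experiment \eqref{eq:discrete}, which has $d$ observations for each $t$.

Each of the two priors below produces $s'$ independent binary testing problems, whose answers are all determined by $\sign(B)$. If each has Bayes error at least $\varrho$, then
\begin{equation}\label{eq:product}
R\geq1-(1-\varrho)^{s'}\geq1-e^{-s'\varrho}.
\end{equation}

\emph{First prior: unknown signs.} Let $t_i=q-i\ell+1$ for $1\leq i\leq s'$. Put $\beta^0_t=1+2\|\psi\|_1$ if $q-s'\ell<t\leq q$ and $t$ is not one of the $t_i$, and $\beta^0_t=0$ otherwise. With independent uniform signs $\sigma_i$, and $\psi_l=0$ for $l<0$, let
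\[
\beta_t=\beta_t^0+2\sum_{i=1}^{s'}\sigma_i\psi_{t-t_i},\qquad t\leq q .
\]
Then $|\beta_{t_i}-2\sigma_i|\leq1$. The other $\beta_t$ with $t>q-s'\ell$ lie in $[1,1+4\|\psi\|_1]$, and the remaining ones vanish. So $B\in\mathcal B$ if $K_0\geq M(1+4\|\psi\|_1)$, and the support of $B$ is not random.

On $[1,q]$, the sequence $f*(\beta-\beta^0)$ equals $2\sigma_i$ at $t_i$ and vanishes elsewhere. The information on $\sigma_i$ thus consists of the $d$ numbers $2\sigma_i+\zeta_{h,t_i}$. Consider the outcome equal to $2$ in $\lceil d/2\rceil$ given batches and to $-2$ in the others. It has probability at least $2^{-d}(c_0\eps)^{\lceil d/2\rceil}$ under either sign, and the Bayes error is at least half of this. By \eqref{eq:product},
\begin{equation}\label{eq:lb1}
R\geq1-\exp\{-C^{-g}s\,\eps^{\lceil d/2\rceil}\}.
\end{equation}

\emph{Second prior: unknown locations.} Let $D<\infty$ and $0\leq k<d/2$. Form $s'$ groups, each of $N=\lfloor q/(\ell s')\rfloor\geq q/(2\ell s')$ slots. The slots are disjoint intervals of $\ell$ indices. A slot is either empty, with $\beta=0$ on it, or occupied by a translate of $\xi^*$. The restriction of $f*\beta$ to the slot is then $0$ or the translate of $w^*$, whatever happens in the other slots.

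In a slot, $w^*$ is nonzero at $dD$ of the $d\ell$ observed pairs $(h,t)$. Fix $dD-k$ of these pairs, and let $u^\circ$ be the outcome equal to $w^*$ on them and to $0$ on all the others. Its probabilities in an empty slot and in an occupied slot satisfy
\[
\pi_0\geq2^{-d\ell}(c_0\eps)^{dD-k},\qquad \pi_1\geq2^{-d\ell}(c_0\eps)^{k}.
\]
Put $N'=\min(N,\lfloor1/\pi_0\rfloor)$. Independently for each group, leave it empty with probability $1/2$, and otherwise occupy one of its first $N'$ slots, chosen uniformly. Then $B\in\mathcal B$ if $K_0\geq M|\xi^*|_\infty$.

Let $P_0$ and $P_1$ be the laws of the observations in an empty and in a nonempty group. Under $P_0$, one of the first $N'$ slots shows $u^\circ$ with probability $1-(1-\pi_0)^{N'}\geq N'\pi_0/2$. Every such outcome $u$ satisfies $P_1(u)\geq P_0(u)\pi_1/(N'\pi_0)$. Since $N'\pi_0\geq\min(N\pi_0,1/2)$, the Bayes error is
\[
\frac12\sum_u\min\{P_0(u),P_1(u)\}\geq\frac14\min(N'\pi_0,\pi_1)\geq\frac18\min(N\pi_0,\pi_1).
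\]
By \eqref{eq:product},
\begin{equation}\label{eq:lb2}
R\geq1-\exp\{-C^{-g}\min(q\,\eps^{dD-k},\,s\,\eps^k)\}.
\end{equation}

\emph{Conclusion.} If $s\eps^{\lceil d/2\rceil}\geq F$, which is always true when $D=\infty$, apply \eqref{eq:lb1}. Otherwise let $k\geq0$ be the least integer with $s\eps^{k+1}<F$. Then $k<d/2$, and \eqref{eq:F} forces $q\eps^{dD-k}\geq F$. By minimality, $s\eps^k\geq\min(s,F)$. Now apply \eqref{eq:lb2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
In both regimes $g=o(\log q)$, so $C^g=q^{o(1)}$. The ratio $\log F/\log q$ converges, in (R1) and (R2) respectively, to
\[
\min_{0\leq k<d/2}\max\{c_1-\alpha r(k+1),\,1-\alpha r(dD-k)\}
\]
and to
\[
\min_{0\leq v\leq1/2}\max\{c_1-\alpha rv,\,1-\alpha r(D-v)\}.
\]
The first limit has the sign of $r^*-r$. The second is negative when some $v\leq1/2$ satisfies $c_1/(\alpha r)<v<D-1/(\alpha r)$, which is the case if $r>r^*$. It is positive if $\alpha r<2c_1$. It is also positive if $\alpha rD<1+c_1$, because its two terms add up to $1+c_1-\alpha rD$. Hence Theorem~\ref{th:main}(i) gives $R\to1$ when $r<r^*$.

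Let $r>r^*$. Take $D'=D$ if $D<\infty$, and a sufficiently large integer $D'$ otherwise. There are $c>0$ and integers $k^*<d/2$ such that, for large $q$,
\[
s\,\eps^{k^*+1}\leq q^{-c},\qquad q\,\eps^{dD'-k^*}\leq q^{-c}.
\]
Use the tuning \eqref{eq:tuning}. We have $\bar\eps=\eps^{1+o(1)}$ and $d\log\tau=O(\log q)$. Replacing $\eps$ by $\bar\eps$ in the last display therefore changes the left sides by factors $q^{o(1)}$. In particular $k\leq k^*<d/2$ for large $q$. Since $x=C\bar\eps/L$ and $L\to\infty$, for large $q$,
\begin{equation}\label{eq:small}
e^g\big(sx^{k+1}+qx^{dD'-k}\big)\leq C/L+e^gq\,\bar\eps^{\,dD'-k^*}\longrightarrow0 .
\end{equation}
Put $H=4K$. By Lemma~\ref{lem:compact}, the assumptions of Proposition~\ref{prop:upper} hold for large $q$, and (a) is automatic. Let $\widehat f$ be the truncation of $f$ at degree $L$. If $f$ is a polynomial, then $\widehat f=f$ eventually, so (b) and (c) hold. Otherwise we are in (R1), and $\|\widehat f-f\|_1\leq Ce^{-c\log^2q}$, which gives (b). The variable in (c) has $L^\alpha$ norm at most $C\|\widehat f-f\|_1$, so Markov's inequality and a union bound give $\PP(\Omega_0^c)\to0$.
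\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unknown}]
By \eqref{eq:small}, we only need to check (b) and (c) with $H=4K$. A union bound gives
\begin{equation}\label{eq:Estar}
E^*:=\max_h\max_{1\leq t\leq q}[E_t]_h=O_P((gq)^{1/\alpha}).
\end{equation}
Once $L\geq m$, the variable in (c) is at most $\|\widehat f-f\|_1E^*$. By Lemma~\ref{lem:estim}, both this bound and $H\|\widehat f-f\|_1$ are $O_P(q^{1/\alpha-1/2+o(1)})$. Since $\alpha>2$, $\eta=q^{-o(1)}$ and $\tau\to\infty$, we get $\PP(\Omega_0^c)\to0$ uniformly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estim}]
Let $\Pi$ be the projection on the orthogonal complement of the columns of $X$. It has rank $n-p$ by (A3), and $\widehat E=\Pi E$. Put $\bar Z_t=\Pi Z_t/\sqrt{n-p}$ and $\bar E=\psi*\bar Z$, and write $\operatorname{av}$ for the average over $m<t\leq q$. The normal equations are
\[
\sum_{j=1}^m\widehat\Gamma_{l,j}(\widehat f_j-f_j)=-\operatorname{av}\langle\bar E_{t-l},\bar Z_t\rangle,\qquad \widehat\Gamma_{l,j}=\operatorname{av}\langle\bar E_{t-l},\bar E_{t-j}\rangle,\qquad 1\leq l\leq m .
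\]
The right side is an average of martingale differences. Its second moment is $\sum_i\psi_i^2/\{(q-m)(n-p)\}$.

For the same reason, $\operatorname{av}\langle\bar Z_{t-i},\bar Z_{t-j}\rangle$ has second moment at most $1/(q-m)$ when $i\neq j$. The variables $|\bar Z_t|^2$ are i.i.d., with mean $1$ and $L^{\alpha/2}$ norm at most $\kappa^2$. They are uniformly integrable, so their average tends to $1$ in $L^1$, uniformly over $n$ and $\Z$. Since $\psi$ is summable, expanding $\bar E$ shows that $\widehat\Gamma$ converges in $L^1$, uniformly, to the $m\times m$ autocovariance matrix of the autoregression. This matrix is positive definite, so $\widehat\Gamma^{-1}=O_P(1)$ and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unbounded}]
Let $m=\deg f$ and $H\geq2$. Choose an integer $1\leq j\leq C\log H$ such that $H\|f\|_1\sum_{l\geq j}|\psi_l|<1/2$, and put $L_H=(m+1)(j+m)$. We first prove that, for some constants $c>0$ and $A\geq0$,
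\begin{equation}\label{eq:P}
\mathcal P(H,D,L_H,cL_H^{-A})\quad\text{holds for all }H\geq2 .
\end{equation}

Let $0<\delta\leq\min\{|f_m|,1/(2\|\psi\|_1)\}$, let $\xi$ be $H$-admissible, and put $w=f*\xi$. Call $t\in[0,L_H]$ \emph{large} if $|w_t|\geq\delta$, and suppose that at most $m$ indices are large. Then $[0,L_H]$ contains $j+m$ consecutive indices that are not large. At each of the last $m$ of them,
\[
|\xi_t|=|(\psi*w)_t|\leq\delta\|\psi\|_1+H\|f\|_1\sum_{l\geq j}|\psi_l|<1,
\]
so that $\xi_t=0$. Let $N$ be the first index that ends a run of $m$ zeros of $\xi$. Then $m\leq N\leq L_H$, $\xi_{N-m}\neq0$, and
\begin{equation}\label{eq:multiple}
\sum_{t=0}^Nw_tz^t=f(z)\sum_{t=0}^{N-m}\xi_tz^t .
\end{equation}
In particular $|w_0|\geq1$ and $|w_N|\geq|f_m|$, so $0$ and $N$ are both large. There are thus always at least two large indices, which proves \eqref{eq:P} in case (i), with $A=0$.

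In case (ii), write $f(z)=\prod_{i=1}^m(1-\rho_iz)$, where $0<|\rho_i|<1$, and assume the conclusion of Lemma~\ref{lem:det}. Put $v_l=(\rho_1^l,\dots,\rho_m^l)'$. Evaluating \eqref{eq:multiple} at the points $1/\rho_i$ gives $\sum_{l=0}^Nw_{N-l}v_l=0$. Choose integers $0=n_1<\dots<n_m\leq N$ that include $N-t$ for every large $t\leq N$. The vector
\[
u=\sum_{i=1}^mw_{N-n_i}v_{n_i}
\]
is minus the sum of the remaining terms, so $|u|_\infty\leq\delta/(1-\max_i|\rho_i|)$. With $\Delta$ and $\Lambda$ as in Lemma~\ref{lem:det}, and since $n_1=0$,
\[
|f_m|\,|\Delta|\leq|w_N\Delta|=|\det(u,v_{n_2},\dots,v_{n_m})|\leq m!\,|u|_\infty\Lambda\leq C\delta\Lambda .
\]
The lemma then gives $\delta\geq c'L_H^{-A}$. For smaller $\delta$ there must be at least $m+1$ large indices. Every nonzero polynomial becomes $H$-admissible for some $H$ after a shift and a rescaling, so $D\geq m+1$. Taking $\xi=1$ shows that $D=m+1$, and \eqref{eq:P} is proved.

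The lower bound in Theorem~\ref{th:main} already allows $K=\infty$. For the upper bound, take $H=q^{1/\alpha}$. In (R1), the tuning \eqref{eq:tuning} satisfies $L\geq L_H$ and $\delta\leq cL_H^{-A}$ for large $q$, so Proposition~\ref{prop:upper} and \eqref{eq:small} apply. If $B_t=0$, the vector $b$ chosen in the screening step satisfies $|X_hb|\leq E^*+\eta\tau$ for all but $k<d$ batches. By (A3) and \eqref{eq:Estar},
\[
|\widetilde B_t|_\infty\leq Ma(E^*/\tau+\eta)=o_P(Ha),
\]
simultaneously for all such $t$. This gives (a). Conditions (b) and (c) are trivial if $\widehat f=f$. For the estimated filter they follow as in the proof of Theorem~\ref{th:unknown}, because $H\|\widehat f-f\|_1=O_P(q^{1/\alpha-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:baire}]
The roots of $f_\omega$ are $\rho^{-1}e^{\pm\mathrm i\omega}$. If $\omega/\pi$ is rational, then $f_\omega$ divides $1-\rho^Nz^N$ for some $N$, so $D=2$. Conversely, a multiple with two terms forces $e^{2\mathrm iN\omega}=1$ for some $N\geq1$. Hence $D=3$ when $\omega/\pi$ is irrational.

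Write $R_q(\omega)$ for the risk. Fix an integer $j\geq1$ and $\omega_0$ with $\omega_0/\pi$ rational. The proof of Theorem~\ref{th:main} provides some $q\geq j$, a finitely supported prior on $\mathcal B$ and a law from Lemma~\ref{lem:noise} whose Bayes risk at $\omega_0$ exceeds $1-1/j$. Keep these fixed and let $\omega$ vary, noting that $\mathcal B$ and $\Z$ do not depend on $\omega$. Given $B$ and the bounded sequence $(S_t)$, the matrix $Y$ is Gaussian. Its mean and its nonsingular covariance are continuous in $\omega$. By dominated convergence, the law of $(B,Y)$ is continuous in total variation, and so is the Bayes risk. Thus $R_q>1-1/j$ near $\omega_0$.

It follows that the open set $\bigcup_{q\geq j}\operatorname{int}\{\omega:R_q(\omega)>1-1/j\}$ is dense for each $j$. Intersect these sets over $j$, remove the rational multiples of $\pi$, and apply Baire's theorem.
\end{proof}

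\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
Let $(j,t_0)$ be the position of the nonzero entry, and write $\|\cdot\|_{\max}$ for the largest modulus of an entry. By (A3), the matrix $Q=X'X$ satisfies $\|Q\|_{\max}\leq M^2n$ and $Q_{j,j}\geq n/M^3$.

Suppose that $\widehat B=\widehat B(W,\lambda)$ has the correct signs, and let $v>0$ be its nonzero entry. The optimality conditions give
\[
\|X'YW-Q\widehat BW\|_{\max}\leq\lambda/2,\qquad (X'YW)_{j,t_0}=vQ_{j,j}W_{t_0,t_0}+\lambda/2 .
\]
Since $W_{t_0,t_0}\geq1/M_1$ and $\|Q\widehat BW\|_{\max}\leq M^2M_1nv$, we get $\|X'YW\|_{\max}\leq C(X'YW)_{j,t_0}$. By the definition of $\mathcal W$, this implies
\begin{equation}\label{eq:lasso}
\|X'Y\|_{\max}\leq C\max_{|t-t_0|\leq M_1}|X'Y_t|_\infty ,
\end{equation}
an event that involves neither $W$ nor $\lambda$.

The entries of $X'E$ have variance at most $Cn$, and $a\sqrt n\to\infty$. The right side of \eqref{eq:lasso} is therefore at most $Cna$ with probability tending to one, uniformly over $\Z$. On that event, since $Z=f*E$ and $\|QB\|_{\max}\leq M^2na$, \eqref{eq:lasso} implies
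\begin{equation}\label{eq:lasso2}
|(Xb^*)'Z_t|\leq C_1na\qquad\text{for all }\deg f<t\leq q,
\end{equation}
where $C_1$ does not depend on the law of the innovations.

Apply Lemma~\ref{lem:noise} with $y=g$ and $V=\{\pm2C_1M^2\}$, noting that $g\tau=a\sqrt{ng}\to\infty$. Then $(Xb^*)'Z_t$ is the sum of a centred Gaussian variable and of the independent symmetric terms $a\zeta_{h,t}|X_hb^*|^2$. For $d$ batches, such a term has modulus at least $2C_1na$ whenever $\zeta_{h,t}\neq0$. Given that this occurs in some batch, the sum has modulus at least $2C_1na$ with probability at least $1/2$, by symmetry. Each $t$ thus violates \eqref{eq:lasso2} with probability at least
\[
c\,d(g\tau)^{-\alpha}\geq c'g^{1-\alpha/2}(a\sqrt n)^{-\alpha}.
\]
These events are independent, so the probability of \eqref{eq:lasso2} tends to zero.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:compact}
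For every finite $H\geq1$ and every integer $1\leq D'\leq D$, the property $\mathcal P(H,D',L,\delta)$ holds for some $L$ and some $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
Otherwise, for each $i\geq1$ there is an $H$-admissible $\xi^{(i)}$ such that $|(f*\xi^{(i)})_t|\geq1/i$ for fewer than $D'$ indices $t\leq i$. A subsequence converges coordinatewise to an $H$-admissible $\xi$. Each coefficient of $w=f*\xi$ involves finitely many coordinates of $\xi$, so $w$ has fewer than $D'$ nonzero coefficients. Then $\xi_t=(\psi*w)_t\to0$ as $t\to\infty$. The nonzero values of $\xi$ have modulus at least $1$, so $\xi$ is a nonzero polynomial. This contradicts $D'\leq D$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $V\subset\rset\setminus\{0\}$ be finite and symmetric. There is $c_0\in(0,1)$, depending only on $V,M,\alpha,\kappa$, with the following property whenever $y\tau\geq1$. Let $\zeta_1,\dots,\zeta_g$ be independent, equal to each element of $yV$ with probability $c_0(y\tau)^{-\alpha}$ and to $0$ otherwise. Let $S$ have $h$th batch $a\zeta_hX_hb^*$. Then $\PP(\zeta_h=0)\geq1/2$ and $\Cov(S)\preceq\mathrm{Id}/4$. Moreover, if $G\sim\mathcal N(0,\mathrm{Id}-\Cov(S))$ is independent of $S$, then the law of $S+G$ belongs to $\Z$.
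\end{lemma}

\begin{proof}
By (A3), $a|X_hb^*|\leq M^2\tau$. The norm of each batch of $S$ therefore has $L^\alpha$ norm at most $Cc_0^{1/\alpha}$. The batches are independent and symmetric, so the inequalities of Khintchine and Minkowski give $\|u'S\|_{L^\alpha}\leq C'c_0^{1/\alpha}$ for every unit vector $u$. Choose $c_0\leq1/(2|V|)$ so small that this bound is below both $1/2$ and $\kappa-\|\mathcal N(0,1)\|_{L^\alpha}$. Then $S+G$ is centred, has identity covariance and satisfies the moment bound. Its batches are independent because $\Cov(S)$ is block diagonal.
\end{proof}

The last lemma uses the Tur\'an--Nazarov inequality \citep{Naz}. It states that, for an exponential sum $P(t)=\sum_{i=1}^Ja_ie^{\mu_it}$ with complex $a_i$ and $\mu_i$, a bounded interval $I$, and a measurable set $I'\subset I$ of positive measure,
\begin{equation}\label{eq:TN}
\sup_I|P|\leq e^{|I|\max_i|\operatorname{Re}\mu_i|}\big(C_0|I|/|I'|\big)^{J-1}\sup_{I'}|P|,
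\end{equation}
where $C_0$ is an absolute constant.

\begin{lemma}\label{lem:det}
Let $m\geq2$ and $A=(m+1)(m!-1)$. For almost every real polynomial $f(z)=\prod_{i=1}^m(1-\rho_iz)$ of degree $m$, there is $c>0$ such that, for all integers $0=n_1<\dots<n_m$,
\[
|\Delta|\geq c\,n_m^{-A}\Lambda,\qquad\text{where}\quad\Delta=\det(\rho_i^{n_j})_{i,j},\quad\Lambda=\max_\sigma\prod_{i=1}^m|\rho_i|^{n_{\sigma(i)}},
\]
and $\sigma$ ranges over the permutations of $\{1,\dots,m\}$.
\end{lemma}

\begin{proof}
Write each real $\rho_i$ as $\pm e^{x_i}$ and each conjugate pair as $e^{x_i\pm\mathrm ix_{i+1}}$. This defines finitely many smooth maps from $x\in\rset^m$ to $(f_1,\dots,f_m)$. They cover all the polynomials under consideration and send null sets to null sets. It is enough to fix one of them and prove the claim for almost every $x$.

Fix the exponents, and put $N=n_m$ and $J=m!$. Expanding the determinant gives
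\[
\Delta(x)=\sum_\sigma\pm e^{\gamma_\sigma\cdot x},\qquad \Lambda(x)=\max_\sigma|e^{\gamma_\sigma\cdot x}| .
\]
A real root contributes the coordinate $n_{\sigma(i)}$ to $\gamma_\sigma$. A conjugate pair contributes $n_{\sigma(i)}+n_{\sigma(i+1)}$ and $\mathrm i(n_{\sigma(i)}-n_{\sigma(i+1)})$. Hence the $\gamma_\sigma$ are distinct vectors of Gaussian integers, with entries of modulus at most $2N$. The product of the linear forms $v\mapsto(\gamma_\sigma-\gamma_{\sigma'})\cdot v$ over pairs $\sigma\neq\sigma'$ is a nonzero polynomial of degree less than $J^2$. It is therefore nonzero at some $v\in\{1,\dots,J^2\}^m$. The numbers $\mu_\sigma=\gamma_\sigma\cdot v$ are then distinct Gaussian integers of modulus at most $C_1N$, where $C_1=2mJ^2$.

Fix $x$ and put $I=[0,1/(C_1N)]$. Let $P(t)=\Delta(x+tv)=\sum_\sigma a_\sigma e^{\mu_\sigma t}$, so that $\max_\sigma|a_\sigma|=\Lambda(x)$. Put $t_1=|I|/J$ and $z_\sigma=e^{\mu_\sigma t_1}$. Since $|\mu_\sigma t_1|\leq1/2$, the $z_\sigma$ have modulus at most $2$ and are at least $t_1/2$ apart. If $\prod_{\sigma'\neq\sigma}(z-z_{\sigma'})=\sum_{l<J}b_lz^l$, then $\sum_l|b_l|\leq3^{J-1}$ and
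\[
a_\sigma\prod_{\sigma'\neq\sigma}(z_\sigma-z_{\sigma'})=\sum_{l=0}^{J-1}b_lP(lt_1).
\]
It follows that $\sup_I|P|\geq cN^{1-J}\Lambda(x)$, where $c$ depends only on $m$.

Let $\mathcal E=\{x':|\Delta(x')|\leq N^{-A}\Lambda(x')\}$ and $I'=\{t\in I:x+tv\in\mathcal E\}$. Since $\Lambda(x+tv)\leq e\Lambda(x)$ for $t\in I$, we have $|P|\leq eN^{-A}\Lambda(x)$ on $I'$. By \eqref{eq:TN},
\[
(|I'|/|I|)^{J-1}\leq CN^{J-1-A},\qquad\text{that is,}\qquad|I'|/|I|\leq CN^{-m}.
\]
Given a cube in $\rset^m$, integrate this bound over $x$ in the cube enlarged by $1$ in every direction. Since $|tv|_\infty\leq1$ on $I$, Fubini's theorem shows that $\mathcal E$ has measure $O(N^{-m})$ in the original cube.

There are at most $N^{m-2}$ choices of exponents with $n_m=N$, and $\sum_NN^{-2}<\infty$. By the Borel--Cantelli lemma, almost every $x$ belongs to finitely many of the sets $\mathcal E$. Each $\Delta$ is a nonzero analytic function, so almost every $x$ is a zero of none of them. The finitely many exceptions are then absorbed into the constant $c$.
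\end{proof}

\end{document}
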